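# Quantum Graph Neural Networks in the Weisfeiler–Leman Hierarchy, One Colour at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weisfeiler–Leman (WL) hierarchy grades graph-learning models by the graphs they can distinguish. Raj et al. recently placed a quantum graph neural network in this hierarchy: at particle number $2\le j\le4$ and generic parameters, it has exactly the power of the set-based $j$-WL test. Their proof makes the encoder injective on multisets, using a series expansion and a Vandermonde argument. Here we prove the full theorem without constructing an injective encoding of multisets and without proving linear independence. When its weights are scaled up, the first coordinate of the encoder tends to the indicator of a single feature value. This one limit handles both the message-passing layer and the graph readout. The only result we quote is that a nonzero real-analytic function vanishes on a set of measure zero.

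---

Standard message-passing networks distinguish no more graphs than colour refinement, the first level of the WL hierarchy, and suitable networks attain this bound [1, 2]. Running the refinement on $j$-element vertex sets gives stronger tests [1]. Raj et al. [3] built a quantum graph neural network (QGNN) whose node register is indexed by these sets. Their main result, Theorem 2 of [3], states that it matches set-based $j$-WL at generic parameters.

The harder direction of such a theorem is to show that the network separates everything the test separates. The usual method is to make aggregation injective on multisets [2]. Amir et al. [4] do this for analytic activations using universal approximation and a finite witness theorem. Bravo, Kozachinskiy and Rojas [5] give a simpler argument through linear independence over the rationals. The proof in [3], the only earlier one we know for the QGNN, also uses this method. It proves that translates of the encoder are linearly independent, and then selects a bias at which all the relevant multiset sums differ.

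In this work we use a weaker property. Two subsets that receive different colours disagree about *one* colour of the previous round. It is enough to detect that disagreement at one parameter value, which may depend on the pair, because analyticity then separates all pairs at once. Detection is easy because the encoder's first coordinate is a bump that can be made arbitrarily narrow. The ingredients have precedents. Scaling an activation until it becomes an indicator is the device of Cybenko [6], and Amir et al. [4] separate measures with narrow Gaussians. Hordan, Amir and Dym [7] pass from a separating linear combination of neurons to a single separating neuron, and then to almost all parameters; they obtain the combination from density arguments.

Section I defines the test and the model and states the guarantee. Section II compares the two proofs, and Sec. III records the fact we use about analytic functions. Supplementary Note 1 contains the formal theorem and its complete proof.

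## I. Results

We first express a round of refinement through indicator vectors. We then recall the expressivity construction of [3], unchanged, and state what it achieves.

### A. Weisfeiler–Leman framework

Fix $N\ge j$ and put $m=\binom Nj$. Let $G$ and $G'$ be simple graphs on $N$ vertices, possibly equal. We treat them together on $X=X_G\sqcup X_{G'}$, the disjoint union of their families of $j$-subsets. Two members of $X$ are *neighbours* if they come from the same graph and share exactly $j-1$ vertices. Write $A_J$ for the adjacency matrix of this relation, which consists of two Johnson-graph blocks. Write $\mathbf 1_K$ for the indicator vector of $K\subseteq X$, so that $(A_J\mathbf 1_K)_S$ counts the neighbours of $S$ in $K$.

**Definition 1** (Set-based $j$-WL [1, 3]). The colour $c^{(0)}(S)$ is the isomorphism type of the subgraph induced on $S$. The colour $c^{(\ell+1)}(S)$ is the pair formed by $c^{(\ell)}(S)$ and the multiset of $c^{(\ell)}$-colours of the neighbours of $S$.

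Equivalently, $c^{(\ell+1)}(S)=c^{(\ell+1)}(S')$ exactly when every colour class $K$ of $c^{(\ell)}$ satisfies

$$
(\mathbf 1_K)_S=(\mathbf 1_K)_{S'}\qquad\text{and}\qquad (A_J\mathbf 1_K)_S=(A_J\mathbf 1_K)_{S'} . \tag{1}
$$

Each round refines the partition of $X$, and once a round splits no class, no later round does. Since $|X|=2m$, the partition is stable by round $2m$. We denote the stable colouring by $c^{(\infty)}$.

**Definition 2** (WL equivalence). We write $G\sim_jG'$ if $|K\cap X_G|=|K\cap X_{G'}|$ for every stable class $K$.

### B. Quantum graph neural network

Up to a common normalisation, the states for the two graphs form a matrix $\Psi\in\mathbb C^{X\times d}$ with one row $\Psi_S$ per subset. The width $d=\binom Dk\ge2$ is the dimension of the weight-$k$ subspace of a $D$-qubit embedding register.

*a. Encoder.* For a real vector $z$, set

$$
E_{w,b}(z)=h(t)\,(1,t,0,\dots,0)\in\mathbb R^d,\qquad t=w\cdot z-b,\qquad h(t)=\frac1{\sqrt{1+t^2}} . \tag{2}
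$$

A complex row used as an input is read as the vector in $\mathbb R^{2d}$ of its real and imaginary parts.

*b. Initialisation.* If $B$ is the adjacency matrix of the subgraph induced on $S$, then

$$
\Psi^{(0)}_S=E_{w_{\rm in},b_{\rm in}}\big(\operatorname{Tr}B^2,\operatorname{Tr}B^3,\operatorname{Tr}B^4\big). \tag{3}
$$

Here $b_{\rm in}$ is any fixed number, and $w_{\rm in}$ is any fixed vector that projects the finitely many possible triples to distinct numbers.

*c. Layers.* For $0\le\ell<L$,

$$
Z=\Psi^{(\ell)}\Lambda^k(O_\ell)^{\top},\qquad Y_S=E_{w_\ell,b_\ell}(Z_S),\qquad \Psi^{(\ell+1)}=e^{i\alpha_\ell A_J}\,Y . \tag{4}
$$

The compound matrix $\Lambda^k(O_\ell)$ is the matrix of $k\times k$ minors of a rotation $O_\ell\in\mathrm{SO}(D)$. It is invertible, with inverse $\Lambda^k(O_\ell^\top)$.

*d. Pooling.* The output on $G$, and likewise on $G'$, is

$$
f_\theta(G)=\sum_{S\in X_G}h\big(w_*\cdot\Psi^{(L)}_S-b_*\big). \tag{5}
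$$

The parameter $\theta$ lists $(O_\ell,w_\ell,b_\ell,\alpha_\ell)_{\ell<L}$ and $(w_*,b_*)$. These vary independently and are shared by all subsets and graphs.

### C. Theoretical guarantees

**Theorem 1** ($j$-WL expressivity, informal; Raj et al. [3]). *Let $2\le j\le4$. The QGNN never separates subsets of equal stable colour. At generic parameters, $\ell$ layers separate all subsets that $\ell$ rounds of refinement separate, and at depth $L\ge2\binom Nj$,*

$$
f_\theta(G)=f_\theta(G')\iff G\sim_jG'.
$$

*For $j=3,4$ the model distinguishes some graphs that $1$-WL does not.*

We prove Theorem 1 in Supplementary Note 1. The proof rests on the limit

$$
\lim_{\lambda\to\infty}h(\lambda t)=\begin{cases}1,&t=0,\\0,&t\ne0.\end{cases} \tag{6}
$$

It lets the first column of $Y$ approach the indicator $\mathbf 1_C$ of any class $C$ of equal rows. Mixing sends this indicator to $\mathbf 1_C+i\alpha A_J\mathbf 1_C+O(\alpha^2)$, and the two leading terms are the two quantities that refinement compares in (1).

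## II. Discussion

The original lower bound [3] expands the functions $b\mapsto h(t-b)$ at infinity, identifies the coefficients as monic polynomials in $t$, and deduces linear independence by a Vandermonde argument. It then finds a common bias that separates all unequal multiset sums. Our proof needs none of these steps, nor the statements they establish. It uses only (6), through one lemma that serves both the layer and the readout. We keep from [3] the upper bound by invariance of the stable partition, the induction on layers, the first-order term in $\alpha$, and the passage from one parameter value to generic ones.

The argument also shows that the algebraic form of $h$ is incidental: any positive real-analytic function that tends to zero at $\pm\infty$ would do. Large weights serve only to show that an analytic function is not identically zero, so the conclusion also holds for almost all small weights. As in [3], the result concerns exact features and gives no lower bound on the size of a separation. We do not revisit the separate results of [3] on equivariance, trainability and measurement cost.

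## III. Methods

### M1: Generic parameters

We use Haar measure on the rotations and Lebesgue measure on the other parameters. A property is *generic* if it holds outside a closed set of measure zero. We quote one standard fact, which [3] also uses; see [8] for a short proof.

**Fact 1.** *If a real-analytic function $F:\mathbb R^p\to\mathbb R$ is not identically zero, then its zero set has Lebesgue measure zero.*

---

# Supplementary Information

## Supplementary Note 1: Proof of $j$-WL expressivity (Theorem 1 of the main text)

We first turn the limit (6) into a lemma. We then prove the theorem in the three-part form of [3, Supplementary Note 2], and end with a separation from $1$-WL and the scope of the argument. For a family of vectors $(z_T)_{T\in X}$, a *level set* is a set of the form $\{T:z_T=z\}$.

**Supplementary Lemma 1** (One class at a time). *Let $z_T\in\mathbb R^n$ and $u_T\in\mathbb C$ for $T\in X$. Suppose that $\sum_{T\in K}u_T\neq0$ for some union $K$ of level sets of $(z_T)$. Then there are $w\in\mathbb R^n$ and $b\in\mathbb R$ with*

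$$
\sum_{T\in X}u_T\,h(w\cdot z_T-b)\ne0 .
$$

*Proof.* Some level set $C=\{T:z_T=z\}$ contained in $K$ has $\sum_{T\in C}u_T\ne0$. Finitely many hyperplanes do not cover $\mathbb R^n$, so there is a $v$ with $v\cdot(z_T-z)\ne0$ for all $T\notin C$. Take $w=\lambda v$ and $b=\lambda\,v\cdot z$. By (6), the displayed sum tends to $\sum_{T\in C}u_T$ as $\lambda\to\infty$, so it is nonzero for large $\lambda$. ∎

**Theorem 1 of the main text** (Set-based $j$-WL expressivity). *Fix $2\le j\le4$, $N\ge j$, $d=\binom Dk\ge2$ and a depth $L$. There is a closed set $\mathcal B$ of parameters, of measure zero, such that the model (2)–(5) has the following properties for all simple $N$-vertex graphs $G,G'$, all $S,S'\in X$ and all $0\le\ell\le L$.*

*(i) For every $\theta$, if $c^{(\infty)}(S)=c^{(\infty)}(S')$ then $\Psi^{(\ell)}_S=\Psi^{(\ell)}_{S'}$.*

*(ii) For $\theta\notin\mathcal B$, if $c^{(\ell)}(S)\ne c^{(\ell)}(S')$ then $\Psi^{(\ell)}_S\ne\Psi^{(\ell)}_{S'}$.*

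*(iii) For $\theta\notin\mathcal B$ and $L\ge2\binom Nj$,*

$$
\Psi^{(L)}_S=\Psi^{(L)}_{S'}\iff c^{(\infty)}(S)=c^{(\infty)}(S'),
\qquad\quad
f_\theta(G)=f_\theta(G')\iff G\sim_jG' .
$$

*Proof.*

*Initial rows.* We check that two initial rows agree exactly when the initial colours agree. The traces in (3) are isomorphism invariants, which gives one direction. Conversely, the ratio of the first two coordinates of $\Psi^{(0)}_S$ determines the projected triple, and hence the triple. It remains to recover the subgraph from the triple. Adding isolated vertices changes no trace, so we may take $j=4$.

The first two traces give the numbers of edges and triangles. These determine a four-vertex graph except in two cases, both settled by $\operatorname{Tr}B^4$:

- two disjoint edges give $4$, while two adjacent edges give $8$;
- the three-edge path gives $14$, while the three-edge star gives $18$.

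*Upper bound.* Let $U\subseteq\mathbb C^X$ be the space of vectors that are constant on stable classes. It is spanned by their indicators, so stability and (1) give $A_JU\subseteq U$. Hence $e^{i\alpha A_J}U\subseteq U$. The columns of $\Psi^{(0)}$ lie in $U$. This property survives mixing, and it survives applying one map to every row. It therefore holds after every layer, which proves (i).

*One parameter value suffices.* Fix $G$, $G'$ and arbitrary rotations $O_\ell$, and let $\varphi\in\mathbb R^p$ list the remaining parameters. The functions $\|\Psi^{(\ell)}_S-\Psi^{(\ell)}_{S'}\|^2$ and $f_\theta(G)-f_\theta(G')$ are real-analytic in $\varphi$, being compositions of real-analytic maps. By Fact 1, two rows or two outputs that differ for one $\varphi$ differ for almost every $\varphi$.

*Lower bound.* We show by induction on $\ell$ that, for almost every $\varphi$, subsets with different $c^{(\ell)}$-colours have different rows in $\Psi^{(\ell)}$. The case $\ell=0$ was checked above. For the step, there are finitely many pairs, so it suffices to separate a given pair with $c^{(\ell+1)}(S)\ne c^{(\ell+1)}(S')$ at one $\varphi$.

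Choose a class $K$ of $c^{(\ell)}$ for which (1) fails. Let $u(\alpha)$ be row $S$ minus row $S'$ of $e^{i\alpha A_J}$. Then

$$
\sum_{T\in K}u_T(\alpha)=\big[(\mathbf 1_K)_S-(\mathbf 1_K)_{S'}\big]+i\alpha\big[(A_J\mathbf 1_K)_S-(A_J\mathbf 1_K)_{S'}\big]+O(\alpha^2). \tag{S1}
$$

At least one bracket is nonzero, so we can choose $\alpha_\ell$ at which this sum is nonzero. Choose the parameters of the earlier layers so that the inductive claim holds at $\ell$. Since $\Lambda^k(O_\ell)$ is invertible, equal rows of the matrix $Z$ in (4) then have equal $c^{(\ell)}$-colours. Thus $K$ is a union of level sets of $(Z_T)$. Supplementary Lemma 1 gives $w_\ell,b_\ell$ with

$$
\Psi^{(\ell+1)}_{S,1}-\Psi^{(\ell+1)}_{S',1}=\sum_{T\in X}u_T(\alpha_\ell)\,h(w_\ell\cdot Z_T-b_\ell)\ne0, \tag{S2}
$$

which completes the induction.

*Pooling.* Let $L\ge2m$, so that $c^{(L)}$ is stable. The two bounds show that, for almost every $\varphi$, the level sets of $(\Psi^{(L)}_T)$ are the stable classes. This is the first equivalence in (iii). If $G\sim_jG'$, then (i) gives $f_\theta(G)=f_\theta(G')$ for every $\theta$.

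If $G\not\sim_jG'$, put $u_T=1$ on $X_G$ and $u_T=-1$ on $X_{G'}$. Some stable class $K$ has $\sum_{T\in K}u_T\ne0$. Choose layer parameters at which $K$ is a level set of $(\Psi^{(L)}_T)$. Supplementary Lemma 1 gives $w_*,b_*$ with

$$
f_\theta(G)-f_\theta(G')=\sum_{T\in X}u_T\,h\big(w_*\cdot\Psi^{(L)}_T-b_*\big)\ne0. \tag{S3}
$$

The outputs therefore differ for almost every $\varphi$.

*The exceptional set.* Let $\mathcal B$ be the set of $\theta$ at which some two rows or outputs that (ii) or (iii) requires to differ are equal, for some graphs $G,G'$ on $\{1,\dots,N\}$. It is a finite union of zero sets of continuous functions, so it is closed. We have shown that its slice at every fixed choice of rotations has measure zero. By Fubini's theorem, so does $\mathcal B$. ∎

*Separation beyond $1$-WL.* We use the standard example, which also appears in [3]. The six-cycle and the disjoint union of two triangles are both $2$-regular on six vertices, so $1$-WL does not distinguish them. For $j=3$ or $4$, only the second has a $j$-subset containing a triangle. Their initial colour counts differ, and hence so do their stable colour counts. By (iii), the generic model of sufficient depth separates them.

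*Scope.* The restriction on $j$ was used only for the initial rows. As anticipated in [3], the theorem holds for larger $j$ once the initial rows agree exactly when the induced subgraphs are isomorphic. The matrix $A_J$ entered only through (1). The same proof therefore applies to any other symmetric neighbour relation on subsets, including one that depends on the graph, provided the refinement and the mixing both use that relation.
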